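# Superposition Gives a Short Proof of Revenue Inequivalence in Time-Varying Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price and second-price auctions give bidders the same payoff in equilibrium. When the value distribution moves, however, first-price bidders must learn it, and they lag behind. For uniform distributions, Fujimoto, Ariu, and Abe showed that this lag favors the bidders if the lower endpoint of the distribution (the basis value) and its width (the value interval) rise together. This note gives a simpler proof. We write the basis value as a sum of two-level signals and let each signal be learned separately. Each one satisfies a one-line inequality, and the sum of these inequalities is the theorem, including its quantitative bound. The strict inequality needs a non-degeneracy condition, which the original statement omits but its proof uses. We show that this condition is necessary and sufficient, and we express it in terms of the environment alone.

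## 1 Introduction

A seller who runs an auction must decide what the winner pays. The usual choices are the highest bid (first-price) and the runner-up bid (second-price). For symmetric, independent, and private values, the revenue equivalence theorem says that the choice has no effect on expected equilibrium payoffs [6, 7, 8].

Fujimoto, Ariu, and Abe [2] asked what remains of this theorem when the value distribution changes over time. Second-price bidders stay in equilibrium by bidding truthfully, while first-price bidders follow the moving equilibrium by gradient learning. The main theorem of [2] concerns a uniform distribution that switches among finitely many states. If a higher basis value always comes with a wider value interval, bidders earn more in the first-price auction in the long run.

The only earlier proof we know is the original one [2, Appendix D]. It divides time into the ascents and descents of the bidders' estimate. On each part, it bounds the value interval by a step function of the estimate's position and passes to an integral along the path. A lemma that balances ascents against descents is applied to each step function, and the four resulting path integrals are recombined. This leads to our question.

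> *Can the sign of the payoff difference be found without following the position of the estimate?*

It can, and our contributions are the following.

- **We prove the theorem by superposition.** The learning dynamics are linear in the basis value, so it suffices to treat a target that is either 0 or 1. For such a target, the claim is a comparison of two signs. We recover the bound of [2] for every measurable switching schedule and every initial estimate, with repeated basis values allowed (Thms. 1 and 2).
- **We determine exactly when the inequality is strict.** Read literally, the statement in [2] fails if the environment switches too rarely. We prove its conclusion in every case where it is true, and we characterize these cases without reference to the learning dynamics (Thm. 3).
- **We apply the results to concrete settings.** They cover periodic and Markov environments. The same proof also works for a finite learning rate that does not overshoot.

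### 1.1 Threshold Decomposition

Writing a function as a sum of indicators of its level sets is a standard device. It is called the layer-cake representation in analysis [5] and threshold decomposition in signal processing [1]. After a change of clock, the non-strict form of our inequality is a close relative of the positivity inequalities for monotone nonlinearities of Zames and Falb [10] and Willems and Brockett [9]. In a similar spirit, Katriel [3] gave an elementary proof of a time-average inequality for a different scalar linear equation. We use no result from these works. The model, the payoff identity in Eq. (4), and the form of the bound in Eq. (8) are due to [2].

## 2 Preliminary: Static Environment

### 2.1 Setting

There are $n\ge 2$ bidders and one item. Values are private, independent, and uniform on $[v_{\rm m},v_{\rm m}+\Delta v]$. We call $v_{\rm m}$ the *basis value* and $\Delta v>0$ the *value interval*. The highest bidder wins and receives its value minus its payment.

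### 2.2 Equilibrium Analysis

Truthful bidding is an equilibrium of the second-price auction. The symmetric equilibrium of the first-price auction is $b(v;v_{\rm m})$ [4], where

$$
b(v;x)=x+\alpha(v-x),\qquad \alpha:=\frac{n-1}{n}. \tag{1}
$$

Thus, the basis value is the only parameter that a first-price bidder has to learn.

## 3 Time-Varying Value Distribution

From now on, $(v_{\rm m}(t),\Delta v(t))$ is a measurable function of $t\ge0$ that takes values in $K$ states $(v_{\rm m}^{(k)},\Delta v^{(k)})$, $k=1,\dots,K$. Relations involving time derivatives hold almost everywhere. Constants in $O(\cdot)$ do not depend on the horizon $T$.

### 3.1 Learning Dynamics

As in [2], first-price bidders share an estimate $x(t)$, bid $b(v;x(t))$ at every value $v$, and move the estimate along the gradient of their own payoff. This gives (see Appendix A)

$$
\dot x=r\,(v_{\rm m}-x),\qquad r(t):=\frac{1}{n(n-1)\Delta v(t)}. \tag{2}
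$$

With $R(t):=\int_0^t r(s)\,{\rm d}s$, the solution is

$$
x(t)=e^{-R(t)}x(0)+\int_0^t r(s)e^{R(s)-R(t)}\,v_{\rm m}(s)\,{\rm d}s. \tag{3}
$$

The weights are nonnegative and have total mass one. Hence $x(t)$ is a weighted average of its initial value and its past targets.

### 3.2 Long-Run Payoff

A bidder's expected payoffs in the two auctions at time $t$ satisfy (see Appendix A)

$$
w^{\rm 1st}-w^{\rm 2nd}=\frac{v_{\rm m}-x}{n^2}=\alpha\,\Delta v\,\dot x. \tag{4}
$$

Let $\bar w^{\rm 1st}(T)$ and $\bar w^{\rm 2nd}(T)$ be their averages over $[0,T]$. We compare the payoff difference with the time-average path length of the estimate:

$$
D(T):=\bar w^{\rm 1st}(T)-\bar w^{\rm 2nd}(T)=\frac{\alpha}{T}\int_0^T\Delta v\,\dot x\,{\rm d}t,\qquad
\ell(T):=\frac1T\int_0^T|\dot x|\,{\rm d}t. \tag{5}
$$

Time averages need not converge. We therefore read $\bar w^{\rm 1st}(\infty)>\bar w^{\rm 2nd}(\infty)$ as $\liminf_{T\to\infty}D(T)>0$, and the opposite inequality as $\limsup_{T\to\infty}D(T)<0$. This is the usual meaning whenever the limits exist.

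**Remark on strictness:** Eq. (5) gives

$$
|D(T)|\le\alpha\Big(\max_k\Delta v^{(k)}\Big)\ell(T). \tag{6}
$$

So neither strict inequality can hold unless

$$
\liminf_{T\to\infty}\ell(T)>0. \tag{7}
$$

This condition is absent from the statement of Thm. 1 in [2], but the last step of its proof relies on it. It is not automatic. For example, let two states alternate at the times $1,4,9,\dots$. Since $x$ is bounded and is monotone between switches, $\ell(T)=O(T^{-1/2})$, and so $D(T)\to0$.

## 4 Theoretical Results

### 4.1 Revenue Inequivalence

We begin with the main theorem.

**Theorem 1 (Revenue inequivalence by positive correlation).** *Assume that $v_{\rm m}^{(k)}<v_{\rm m}^{(k')}$ implies $\Delta v^{(k)}<\Delta v^{(k')}$. Let $\delta>0$ be the minimum of $|\Delta v^{(k')}-\Delta v^{(k)}|$ over pairs of states with different basis values (any positive number if there is no such pair). Then*

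$$
D(T)\ge\frac{\alpha\delta}{2}\,\ell(T)-O(1/T). \tag{8}
$$

*In particular, $\bar w^{\rm 1st}(\infty)>\bar w^{\rm 2nd}(\infty)$ if and only if Eq. (7) holds.*

*Proof.* Let $a_0<\dots<a_J$ be the distinct basis values. We may assume $x(0)=a_0$. Indeed, changing $x(0)$ adds to $x$ a multiple of the bounded monotone function $e^{-R(t)}$, which changes $D$ and $\ell$ by $O(1/T)$.

For $j=1,\dots,J$, put $h_j:=a_j-a_{j-1}$ and $u_j(t):=\mathbf 1[v_{\rm m}(t)\ge a_j]$. Let the *layer* $x_j$ solve $\dot x_j=r(u_j-x_j)$ with $x_j(0)=0$. Since $v_{\rm m}=a_0+\sum_jh_ju_j$, linearity gives $x=a_0+\sum_jh_jx_j$.

As an average of zeros and ones, $x_j$ lies in $[0,1]$. With the constant $d_j:=\delta/2+\max\{\Delta v^{(k)}:v_{\rm m}^{(k)}<a_j\}$, we therefore have

- $\dot x_j\ge0$ and $\Delta v\ge d_j+\delta/2$ when $u_j=1$;
- $\dot x_j\le0$ and $\Delta v\le d_j-\delta/2$ when $u_j=0$.

In both cases,

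$$
\Delta v\,\dot x_j\ge\frac\delta2|\dot x_j|+d_j\dot x_j. \tag{9}
$$

Multiply by $h_j$, sum over $j$, and integrate. Since $\sum_jh_j|\dot x_j|\ge|\dot x|$,

$$
\int_0^T\Delta v\,\dot x\,{\rm d}t\ge\frac\delta2\int_0^T|\dot x|\,{\rm d}t+\sum_jh_jd_jx_j(T).
$$

The last sum is nonnegative, which proves Eq. (8). The final claim follows from Eqs. (6) and (8). ∎

When the basis values are distinct and sorted, $\delta=\min_k(\Delta v^{(k+1)}-\Delta v^{(k)})$, so Eq. (8) is the bound of [2, Appendix D]. When some basis values coincide, $\delta$ is at least that minimum and is still positive.

The opposite correlation follows by reflection.

**Theorem 2 (Revenue inequivalence by negative correlation).** *Assume that $v_{\rm m}^{(k)}<v_{\rm m}^{(k')}$ implies $\Delta v^{(k)}>\Delta v^{(k')}$, and define $\delta$ as in Thm. 1. Then $D(T)\le-\frac{\alpha\delta}{2}\ell(T)+O(1/T)$. In particular, $\bar w^{\rm 1st}(\infty)<\bar w^{\rm 2nd}(\infty)$ if and only if Eq. (7) holds.*

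*Proof.* Replace $(v_{\rm m},x)$ by $(-v_{\rm m},-x)$. This preserves Eq. (2) and $\ell$, reverses the order of the basis values, and changes the sign of $D$ in Eq. (5). The proof of Thm. 1 applies, since it does not use the sign of $v_{\rm m}$. ∎

This completes the proof of the inequivalence theorems of [2]. As a supplement, we show that Eq. (7) can be checked without solving the dynamics.

**Theorem 3 (Strictness by persistent variation).** *Eq. (7) holds if and only if $\liminf_{T\to\infty}\nu(T)>0$, where*

$$
\nu(T):=\frac1T\int_0^T\!\!\int_0^1|v_{\rm m}(t+s)-v_{\rm m}(t)|\,{\rm d}s\,{\rm d}t.
$$

The proof is in Appendix B. It shows that $\ell$ and $\nu$ bound each other up to constant factors and $O(1/T)$.

### 4.2 Key Insight from the Proof

With three or more basis values, the current state does not determine the direction of learning. In a middle state, $x$ may rise or fall, depending on its history. This is why the proof in [2] compares $\Delta v$ with step functions of $x$, and why it then needs a lemma on integrals along the path.

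A two-level target has no middle value. Its layer rises only when the value interval is above the constant $d_j$, and it falls only when the interval is below $d_j$. The only integral to evaluate is then $\int_0^T\dot x_j\,{\rm d}t=x_j(T)$. The position-dependent bounds, the change of variables, and the balancing lemma are no longer needed.

The closest precursor is the two-state example in [2, Appendix E]. There, $x$ is already a single layer and Eq. (9) is an equality, so the constant $\alpha\delta/2$ cannot be improved. Our observation is that the general case is a sum of two-level problems, provided that we decompose $v_{\rm m}$ and leave $\Delta v$ intact.

## 5 Examples

### 5.1 Periodic Environment

Suppose that $v_{\rm m}$ has period $P$ and is not almost everywhere constant. Then $\nu(T)\to\nu(P)$. If $\nu(P)$ were zero, $v_{\rm m}$ would be almost everywhere constant on every unit interval, and hence on $[0,\infty)$. Thus $\nu(P)>0$, and the long-run inequalities of Thms. 1 and 2 are strict, however short or long the period is.

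### 5.2 Random Environment

Suppose that the state follows an irreducible continuous-time Markov chain with at least two basis values. By the ergodic theorem, $\nu(T)$ converges almost surely to $\int_0^1\mathbb E|v_{\rm m}(s)-v_{\rm m}(0)|\,{\rm d}s$, where the expectation refers to the stationary chain. This limit is positive because all transition probabilities are positive for $s>0$. Hence the long-run inequalities of Thms. 1 and 2 are almost surely strict.

### 5.3 Finite Learning Rate

Discrete-time learning is listed as future work in [2]. With learning rate $\eta$, the update at $t=0,\eta,2\eta,\dots$ is

$$
x(t+\eta)=(1-\eta r(t))\,x(t)+\eta r(t)\,v_{\rm m}(t).
$$

Assume $0<\eta\le n(n-1)\min_k\Delta v^{(k)}$. The update is then a convex combination, so the layers stay in $[0,1]$ and the effect of $x(0)$ decays monotonically. Read $\dot x(t)$ as $(x(t+\eta)-x(t))/\eta$, and read $\int_0^T{\rm d}t$ as $\eta\sum_{t<T}$ for $T\in\eta\mathbb N$. Eq. (9) is unchanged, and its last term telescopes. Therefore Thms. 1 and 2 hold with the same constant $\alpha\delta/2$.

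## 6 Conclusion

The revenue inequivalence theorem of [2] follows from the linearity of the learning dynamics and one sign comparison. The inequality is strict exactly when the basis value keeps varying in the sense of Thm. 3.

Our argument depends on the linear form of Eq. (2). It does not cover the log-normal distributions studied numerically in [2], and a proof for that family is a natural next step.

## References

[1] J. P. Fitch, E. J. Coyle, and N. C. Gallagher. 1984. Median filtering by threshold decomposition. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 32, 6, 1183–1188.

[2] Y. Fujimoto, K. Ariu, and K. Abe. 2024. Time-varyingness in auction breaks revenue equivalence. arXiv:2410.12306. Numbering refers to the full version of the AAMAS 2026 extended abstract.

[3] G. Katriel. 2019. Optimality of constant inflow for a linear system with a bottleneck entrance. arXiv:1912.05496.

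[4] V. Krishna. 2009. *Auction Theory* (2nd ed.). Academic Press.

[5] E. H. Lieb and M. Loss. 2001. *Analysis* (2nd ed.). American Mathematical Society.

[6] R. B. Myerson. 1981. Optimal auction design. *Mathematics of Operations Research* 6, 1, 58–73.

[7] J. G. Riley and W. F. Samuelson. 1981. Optimal auctions. *American Economic Review* 71, 3, 381–392.

[8] W. Vickrey. 1961. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16, 1, 8–37.

[9] J. C. Willems and R. W. Brockett. 1968. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control* 13, 5, 539–549.

[10] G. Zames and P. L. Falb. 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control* 6, 1, 89–108.

# Appendix

## A Calculation for Uniform Distribution

For completeness, we rederive the model equations (2) and (4) of [2]. Let one bidder use the estimate $x'$ while the others use $x$. At value $v$, this bidder wins when all other values are below $v+(x'-x)/(n-1)$, and it then gains $(v-x')/n$. Substituting $v=v_{\rm m}+p\Delta v$, its expected payoff is

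$$
w(x',x)=\int_0^1\frac{v_{\rm m}-x'+p\Delta v}{n}\;U\!\left(p+\frac{x'-x}{(n-1)\Delta v}\right)^{n-1}{\rm d}p,
$$

where $U$ is the distribution function of the uniform law on $[0,1]$. The integrand is locally Lipschitz in $x'$, uniformly in $p$, and it is differentiable at $x'=x$ for $0<p<1$. We may thus differentiate under the integral:

$$
\dot x=\left.\frac{\partial w}{\partial x'}\right|_{x'=x}
=\int_0^1\left(-\frac{p^{n-1}}{n}+\frac{v_{\rm m}-x+p\Delta v}{n\Delta v}\,p^{n-2}\right){\rm d}p
=\frac{v_{\rm m}-x}{n(n-1)\Delta v}.
$$

This is Eq. (2). Setting $x'=x$ in the payoff gives

$$
w^{\rm 1st}=\frac{v_{\rm m}-x}{n^2}+\frac{\Delta v}{n(n+1)}.
$$

In the second-price auction, the winner gains the difference between the two highest values, whose mean is $\Delta v/(n+1)$. By symmetry, $w^{\rm 2nd}=\Delta v/(n(n+1))$, and Eq. (4) follows.

## B Proof of Thm. 3

Choose constants with $0<\lambda\le r(t)\le\Lambda$, and put $L(T):=T\ell(T)$ and $V(T):=T\nu(T)$. Both are integrals of bounded functions, so replacing $T$ by $T+1$ changes them by $O(1)$. It suffices to bound each by a constant multiple of the other, up to $O(1)$.

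**Bound on $V$.** Eq. (2) gives $|v_{\rm m}-x|\le|\dot x|/\lambda$. For $0\le s\le1$, the triangle inequality then yields

$$
|v_{\rm m}(t+s)-v_{\rm m}(t)|\le\frac{|\dot x(t+s)|+|\dot x(t)|}{\lambda}+\int_0^1|\dot x(t+\sigma)|\,{\rm d}\sigma.
$$

Integrating over $s$ and $t$, we get $V(T)\le(1+2/\lambda)L(T+1)$.

**Bound on $L$.** Let $z(t):=\int_0^1v_{\rm m}(t+s)\,{\rm d}s$, so that $\int_0^T|v_{\rm m}-z|\,{\rm d}t\le V(T)$. For $0\le s\le 1$,

$$
|\dot z(t)|=|v_{\rm m}(t+1)-v_{\rm m}(t)|\le|v_{\rm m}(t+1)-v_{\rm m}(t+s)|+|v_{\rm m}(t+s)-v_{\rm m}(t)|.
$$

Integrate over $s$ and $t$, substituting $(t+s,1-s)$ for $(t,s)$ in the first term on the right. This gives $\int_0^T|\dot z|\,{\rm d}t\le2V(T+1)$.

The difference $y:=x-z$ solves $\dot y=-ry+q$, where $q:=r(v_{\rm m}-z)-\dot z$. By the two bounds above, $\int_0^T|q|\,{\rm d}t\le(\Lambda+2)V(T+1)$. Variation of constants gives

$$
|y(t)|\le e^{-\lambda t}|y(0)|+\int_0^te^{-\lambda(t-s)}|q(s)|\,{\rm d}s,
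$$

and hence $\int_0^T|y|\,{\rm d}t\le\big(|y(0)|+(\Lambda+2)V(T+1)\big)/\lambda$. Finally, $|\dot x|\le\Lambda(|v_{\rm m}-z|+|y|)$, so

$$
L(T)\le\Lambda\left(1+\frac{\Lambda+2}{\lambda}\right)V(T+1)+O(1).\qquad∎
$$
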